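# A Short Proof of the Mixing Bound for the Hayes–Sinclair Lifted Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayes and Sinclair constructed a non-reversible lifting of the Sinclair–Jerrum Markov chain, which samples a leaf of a tree using estimates of the number of leaves in each subtree. Suppose that all leaves have depth $d$, and that the estimates are exact at the leaves and within ratio $1+\delta$ elsewhere, where $1/d\le\delta\le1$. They proved that the lifted chain then mixes in time $O(\delta d^2\log(1/\varepsilon))$ from any initial state. We give a shorter, self-contained proof of this theorem, for the same chain and the same range of parameters. A single conservation identity for flows bounds the time to reach the root, and the long holding times at the leaves turn this bound directly into a Doeblin minorization. The proof needs no coupling, no auxiliary chain and no second hitting time estimate.

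## 1 Introduction

### 1.1 Background and motivation

To *lift* a Markov chain is to split each of its states into several copies, in such a way that merging the copies restores the original ergodic flows. The copies can record a direction of travel, so the lifted chain may move steadily where the original one diffuses. Diaconis, Holmes and Neal [4] demonstrated this effect on a path, and Chen, Lovász and Pak [3] developed its general theory.

Hayes and Sinclair [5] applied the idea to a basic sampling problem. We are given a large tree whose leaves all lie at depth $d$, together with an estimate, accurate within ratio $1+\delta$, of the number of leaves below each node. The task is to output a uniformly random leaf. Sinclair and Jerrum [13] solved this problem with a reversible walk on the tree, but their walk takes order $d^2$ steps to mix even when the estimates are exact. The lifting of [5] has a descending and an ascending copy of each interior node, and a "trap" at each leaf. For $\delta\in[1/d,1]$ it mixes in time $O(\delta d^2)$.

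The analysis in [5] uses a three-stage non-Markovian coupling, supported by two hitting time lemmas. The first lemma bounds the time to reach the root. Its proof has three cases, the last of which requires the stationary distribution of an auxiliary chain with re-routed flow. The second lemma bounds the time to travel from the root to a trap, by dividing an infinite run of the chain into epochs. The purpose of this paper is to show that most of this apparatus can be dispensed with.

### 1.2 Results

We reprove the main theorem of [5]: for every $\delta\in[1/d,1]$, the lifted chain has worst-case mixing time $O(\delta d^2\log(1/\varepsilon))$, with an absolute implied constant (Theorem 4.1). The tree may have arbitrary branching. There are two steps.

First, we sum the linear equations for the expected hitting time of the root over a set of states. Since flow is conserved, only the edges crossing the boundary of the set contribute. A subtree has just one edge entering it and one leaving it, so its exit time can be read off at once. The same identity applied to single states completes an $O(\delta d^2)$ bound on the time to reach the root.

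Second, we use this bound twice. Applied to the stationary chain, it yields a *deterministic* time $s=O(\delta d^2)$ at which the walk started from the root is in a trap with constant probability. Applied to an arbitrary initial state, it shows that the walk can go to the root, take $s$ steps, and wait in a trap until a fixed deadline. This gives a lower bound on the transition probabilities that does not depend on the initial state, and rapid mixing follows. The first use replaces the second lemma of [5], and the second use replaces the coupling.

### 1.3 Related work

The chain and the theorem are due to Hayes and Sinclair, and the proof in their extended abstract [5] is the only earlier one we know. We retain two of their ideas. One is that traps can absorb differences in the time of arrival at the root. The other is that climbing one level costs $O(\delta d)$, because a reversal has probability $O(\delta)$ and costs $O(d)$. None of their lemmas is assumed here.

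Our tools are classical. The conservation identity is a form of Kac's return time formula; for a bridge in a reversible chain it becomes the essential edge lemma [1, Lemma 5.1]. That the hitting time of one state controls *time-averaged* distributions is familiar from shift-coupling [2, 11]. Passing from a randomized time to a fixed time in a minorization is a standard theme in the theory of small sets [7, Chapter 5]. Peres and Sousi [10] and Oliveira [9] characterize the mixing times of lazy or continuous-time reversible chains by hitting times. Without reversibility, hitting times alone do not suffice: the lazy directed walk on an $n$-cycle has hitting times $O(n)$ but mixing time of order $n^2$. In our argument the traps supply what is missing.

The Sinclair–Jerrum walk and its variants with momentum have recently been used to guide generative models [12, 6]. In particular, Jeon, Vuong and Tao [6] bound the time for a related lifted chain to reach a leaf, in the regime corresponding to $\delta=O(1/d)$. They leave the mixing time of that chain to future work.

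## 2 Preliminaries

### 2.1 Markov chains, flows and mixing times

**Markov chains.** As in [5], we describe a chain on a finite set $\Omega$ by nonnegative *flows* $Q(x,y)$ that are conserved at every state:

$$\sum_y Q(x,y)=\sum_y Q(y,x)=:W(x)>0 .$$

The transition matrix is $P(x,y)=Q(x,y)/W(x)$. Writing $W(S)=\sum_{x\in S}W(x)$, we see that $\pi(x)=W(x)/W(\Omega)$ is a stationary distribution. We write $(X_t)$ for the chain, and $\Pr_x$, $\Pr_\pi$ for its law when started at $x$ or from $\pi$.

**Mixing times.** With $\|\cdot\|$ denoting total variation distance, the mixing time is

$$\tau(\varepsilon)=\max_{x\in\Omega}\,\min\{t:\|P^t(x,\cdot)-\pi\|\le\varepsilon\}.$$

We use the following textbook criterion (see [7, Chapter 16] or the proof of the Convergence Theorem in [8]), and include its proof for completeness.

**Theorem 2.1 (Doeblin).** *Let $t\ge1$ and $0<c<1$. Suppose that $P^t(x,y)\ge\nu(y)$ for all $x,y$, where $\nu\ge0$ has total mass at least $c$. Then $\tau(\varepsilon)\le t\lceil c^{-1}\ln(1/\varepsilon)\rceil$ for all $\varepsilon\in(0,1)$.*

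*Proof.* Scale $\nu$ to have mass $c$, so that $P^t(x,y)=\nu(y)+(1-c)K(x,y)$ with $K$ stochastic. If a signed measure $\mu$ has total mass zero, then so does $\mu P^t=(1-c)\mu K$, and $\|\mu P^t\|\le(1-c)\|\mu\|$. Iterating from $\mu=\mathbf 1_x-\pi$ gives $\|P^{kt}(x,\cdot)-\pi\|\le(1-c)^k\le e^{-ck}$. □

### 2.2 Approximate counting and leaf sampling

Let $T$ be a finite tree with root $r$ whose leaves all have depth $d\ge1$, and fix $\delta\in[1/d,1]$. A node is *interior* if it is neither the root nor a leaf. Let $N_v$ be the number of leaves in the subtree rooted at $v$. The estimates $\widetilde N_v$ equal $1$ at the leaves and satisfy

$$(1+\delta)^{-1}N_v\le\widetilde N_v\le(1+\delta)N_v. \tag{1}$$

Put

$$a_v=\widetilde N_v\quad(v\ne r),\qquad\qquad b_v=\sum_{w\text{ a child of }v}\widetilde N_w\quad(v\text{ not a leaf}).$$

These are called $Q_{\rm up}$ and $Q_{\rm down}$ in [5]. By (1), both are within ratio $1+\delta\le2$ of $N_v$. In particular, at an interior node $a_v/b_v\ge(1+\delta)^{-2}\ge1-2\delta$, so

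$$(1-a_v/b_v)_+\le2\delta, \tag{2}$$

where $z_+=\max\{z,0\}$.

## 3 The lifted chain

We now list the flows that result from the construction in [5, Section 3]. The states are the root $r$, two states $v^+,v^-$ for each interior node $v$, and two states $w^{\rm main},w^{\rm trap}$ for each leaf $w$. It is convenient to write $r^+=r^-=r$, and $w^+=w^-=w^{\rm main}$ for a leaf $w$. Set $\theta=1/(\delta d)\le1$.

- **Tree edges.** If $u$ is the parent of $v$, the edges $u^+\to v^+$ and $v^-\to u^-$ each carry flow $a_v$.
- **Interior nodes.** The edge $v^+\to v^-$ carries $(a_v-b_v)_+$, and the edge $v^-\to v^+$ carries $(b_v-a_v)_+$. Each of $v^+,v^-$ has a self-loop of flow $\min\{a_v,b_v\}$.
- **The root.** There is a self-loop of flow $b_r$ at $r$.
- **Leaves.** There is flow $\theta$ in each direction between $w^{\rm main}$ and $w^{\rm trap}$, and a self-loop of flow $4d-1-2\theta$ at $w^{\rm trap}$.

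Flow is conserved at every state. For interior nodes $v$ and leaves $w$, the weights are

$$W(r)=2b_r,\qquad W(v^\pm)=a_v+b_v,\qquad W(w^{\rm main})=1+\theta,\qquad W(w^{\rm trap})=4d-1-\theta .$$

Every state lies on a closed walk that descends from $r$ to a leaf and returns, so the chain is irreducible.

**Weight of a subtree.** Let $S_v$ be the set of states belonging to $v$ and its descendants. The states of a non-leaf node $z$ have total weight at most $8N_z$, and the numbers $N_z$ sum to $N_v$ on each of the at most $d$ non-leaf levels of the subtree. The states of a leaf have total weight $4d$. Hence

$$W(S_v)\le12\,dN_v. \tag{3}$$

**The traps.** Let $L$ be the set of trap states. Each has weight between $2d$ and $4d$, and is left with probability $q=\theta/(4d-1-\theta)$ in each step. Using (3) with $v=r$, we obtain

$$\pi(L)\ge\frac16\qquad\text{and}\qquad q\le\frac1{2\delta d^2}\le\frac12. \tag{4}$$

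## 4 Analysis of the lifted chain

We can now prove the theorem of Hayes and Sinclair. The ceiling in the statement is immaterial unless $\varepsilon$ is close to $1$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For any tree and estimates as in Section 2.2, with $\delta\in[1/d,1]$, the lifted chain satisfies*

$$\tau(\varepsilon)\le C\,\delta d^2\,\lceil\ln(1/\varepsilon)\rceil\qquad\text{for all }\varepsilon\in(0,1).$$

*Proof.* Let $R=\min\{t\ge0:X_t=r\}$, and let $h(x)$ be the expectation of $R$ starting from $x$. It is finite by irreducibility. We verify the hypothesis of Theorem 2.1 with the help of one lemma.

**Lemma 4.2.** *Every state $x$ satisfies $h(x)\le78\,\delta d^2$.*

*Proof.* For $x\ne r$ we have $h(x)=1+\sum_yP(x,y)h(y)$. Multiplying by $W(x)$ and using conservation of flow gives

$$W(x)=\sum_zQ(z,x)h(x)-\sum_yQ(x,y)h(y).$$

When we sum over a set $S$ not containing $r$, the edges inside $S$ cancel, leaving

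$$W(S)=\sum_{x\notin S,\;y\in S}Q(x,y)h(y)\;-\sum_{x\in S,\;y\notin S}Q(x,y)h(y). \tag{5}$$

Let $v$ be a node with parent $u$. The only edge entering $S_v$ is $u^+\to v^+$, and the only edge leaving it is $v^-\to u^-$. Both carry flow $a_v\ge N_v/2$, so (5) and (3) give

$$h(v^+)-h(u^-)=W(S_v)/a_v\le24d. \tag{6}$$

If $v$ is interior, then (5) with $S=\{v^-\}$ reads

$$a_v+b_v=\max\{a_v,b_v\}\,h(v^-)-a_v\,h(u^-)-(b_v-a_v)_+\,h(v^+).$$

Since $\max\{a_v,b_v\}=a_v+(b_v-a_v)_+$, this rearranges to

$$h(v^-)-h(u^-)=\frac{a_v+b_v}{\max\{a_v,b_v\}}+\Big(1-\frac{a_v}{b_v}\Big)_+\big(h(v^+)-h(u^-)\big)\le2+2\delta\cdot24d\le50\,\delta d,$$

where we used (2), (6) and $\delta d\ge1$. Summing along the path from the root shows that $h(u^-)\le50\,\delta d^2$ for every non-leaf node $u$. By (6), $h(v^+)\le74\,\delta d^2$ for every node $v\ne r$, leaves included. Only the traps remain, and (5) with $S=\{w^{\rm trap}\}$ gives

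$$h(w^{\rm trap})-h(w^{\rm main})=W(w^{\rm trap})/\theta\le4\,\delta d^2.\qquad\square$$

Returning to the theorem, put $m=\lceil1000\,\delta d^2\rceil$. By Lemma 4.2 and Markov's inequality, $\Pr[R>m]\le1/12$ from any initial distribution.

First start the chain from $\pi$. Conditioning on $R$ and using (4), we get

$$\frac16\le\Pr\nolimits_\pi[X_m\in L]\le\frac1{12}+\sum_{j=0}^m\Pr\nolimits_\pi[R=j]\,P^{m-j}(r,L)\le\frac1{12}+\max_{0\le s\le m}P^s(r,L).$$

We may therefore fix $s\le m$ such that $P^s(r,L)\ge1/12$.

Now start from any state $x$, and let $y\in L$. One way to be at $y$ at time $m+s$ is to reach the root for the first time at some time $j\le m$, be at $y$ after $s$ further steps, and stay there for the remaining $m-j$ steps. Thus

$$P^{m+s}(x,y)\ge\sum_{j=0}^m\Pr\nolimits_x[R=j]\,P^s(r,y)\,(1-q)^{m-j}\ge\frac{11}{12}\,(1-q)^m\,P^s(r,y). \tag{7}$$

The right-hand side does not depend on $x$. Call it $\nu(y)$, and set $\nu=0$ outside $L$. By (4) we have $1-q\ge4^{-q}$ and $qm\le501$, so the total mass of $\nu$ is at least the absolute constant $c=\frac{11}{144}\cdot4^{-501}$. Theorem 2.1, with $t=m+s\le2002\,\delta d^2$, completes the proof. □

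## 5 Conclusions and future work

The order $\delta d^2$ is correct for this chain whenever $T$ has at least two leaves. Indeed, a trap $y$ then has $\pi(y)\le1/2$, while $P^t(y,y)\ge1-qt$. Hence $\tau(1/4)\ge1/(4q)\ge\delta d^2/2$. Our constant, on the other hand, is very large, because the factor $(1-q)^m$ in (7) is exponentially small in the ratio of the deadline to the holding time of a trap. A factor of the same kind occurs in [5, equation (3)]. It would be interesting to have an equally short proof with a moderate constant.

The argument following Lemma 4.2 makes no use of the tree. It applies to any finite irreducible chain in which some state is reached from everywhere in expected time at most $H$, where $H\ge2$, and in which the states with self-loop probability at least $1-1/H$ have stationary mass at least $p>0$. Taking $m=\lceil2H/p\rceil$ gives $\tau(\varepsilon)\le C(p)\,H\lceil\ln(1/\varepsilon)\rceil$, with $C(p)$ depending only on $p$. For other liftings equipped with such traps, it therefore suffices to bound the hitting time of a single state.

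## References

1. D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002 (recompiled 2014).
2. D. Aldous and H. Thorisson. Shift-coupling. *Stochastic Processes and their Applications* **44** (1993), pp. 1–14.
3. F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *Proc. ACM Symposium on Theory of Computing*, 1999, pp. 275–281.
4. P. Diaconis, S. Holmes and R. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability* **10** (2000), pp. 726–752.
5. T. P. Hayes and A. Sinclair. Liftings of tree-structured Markov chains (extended abstract). *Proc. APPROX-RANDOM*, 2010.
6. K. Jeon, T.-D. Vuong and M. Tao. VGB for masked diffusion model: Efficient test-time scaling for reward satisfaction and sample editing. Preprint, 2026. arXiv:2606.28301.
7. S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability.* 2nd edition, Cambridge University Press, 2009.
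8. D. A. Levin and Y. Peres. *Markov Chains and Mixing Times.* 2nd edition, American Mathematical Society, 2017.
9. R. I. Oliveira. Mixing and hitting times for finite Markov chains. *Electronic Journal of Probability* **17** (2012), no. 70, pp. 1–12.
10. Y. Peres and P. Sousi. Mixing times are hitting times of large sets. *Journal of Theoretical Probability* **28** (2015), pp. 488–519.
11. G. O. Roberts and J. S. Rosenthal. Shift-coupling and convergence rates of ergodic averages. *Stochastic Models* **13** (1997), pp. 147–165.
12. D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. Preprint, 2025. arXiv:2510.03149.
13. A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* **82** (1989), pp. 93–133.
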